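# The Exact Cost of Sampling in Non-Convex Setting: Langevin Dynamics with Restarts Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to polynomial factors, how many queries are needed to sample from $e^{-U}$ when $U$ is $M$-smooth from above and its gradient steps $x-\nabla U(x)/M$ lie in a given compact convex set $K$. For every $K$ and every dimension the answer is $1/\omega$, where $1-\omega$ is the total variation radius of the class of targets. It is attained by Langevin dynamics restarted from a center of the class. For balls we compute the exponent in closed form. This gives the exact exponent for all potentials that are $M$-smooth from above and have most of their mass in a given ball, or a bounded second moment.

**Keywords:** Langevin diffusion; non-convex sampling; query complexity; optimal transport

**2010 MR Subject Classification:** 65C05; 60J22; 68Q17

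## 1 Introduction

Suppose that we can evaluate a potential $U$ on $\mathbb R^d$ and its gradient, and that we want one sample from the density $p\propto e^{-U}$. The usual method is to discretize the Langevin diffusion
$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$
For smooth and strongly convex $U$ this takes polynomially many steps, as shown by Dalalyan [2] and by Durmus and Moulines [3].

A standard non-convex assumption is that $\nabla U$ is $M$-Lipschitz and
$$\langle\nabla U(x)-\nabla U(x'),x-x'\rangle\ge m|x-x'|^2\quad\text{whenever }|x-x'|>R. \tag{1.2}$$
Under this assumption Eberle [4] proves that (1.1) contracts the 1-Wasserstein distance, and Cheng et al. [5] obtain a sampler with $\tilde O(e^{cMR^2}d/\varepsilon^2)$ steps. Huang [1] takes up the 2-Wasserstein distance and asks whether the number of steps, in particular the constant $c$, can be reduced. The Itô expansion in the proof of [1, Proposition 3.1] omits its second-order term, and we do not use that result. Contraction in all Wasserstein distances has since been proved by Lu [6].

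Some exponential cost is unavoidable. Lower bounds based on a hidden well are due to Ge, Lee and Risteski [7], Chak [8], and He and Zhang [9]. For smooth potentials with second moment at most $\sigma^2$, the last paper finds the complexity $(M\sigma^2/(d\varepsilon))^{\Theta(d)}$, which leaves the constant in the exponent open. The closest exact result is that of Vence-Nogueira [10]: in the worst case over all dimensions, a $G$-Lipschitz tilt of the standard Gaussian costs $\Theta(Ge^{G^2/8})$ queries.

We take the question of [1] to its limit. What is the smallest exponent that any algorithm can achieve, for a given dimension and a given shape of the non-convexity? And which algorithm achieves it?

We assume $\nabla^2U\preceq MI$, and we describe the non-convexity by a compact convex set $K$ containing all gradient steps $x-\nabla U(x)/M$. Every mixture of Gaussians with covariance $I/M$ and means in $K$ is of this kind. Condition (1.2) then holds for each $m<M$, with $R=\operatorname{diam}K/(1-m/M)$. Let $\mathcal P(K)$ be the set of target densities, and put
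$$\omega(K)=\sup_q\ \inf_{p\in\mathcal P(K)}\int p\wedge q, \tag{1.3}$$
where $q$ runs over all probability densities. Thus $1-\omega(K)$ is the radius of $\mathcal P(K)$ in total variation.

Theorem 3.3 answers both questions. **For every $K$ and every $d$, the query complexity is $1/\omega(K)$ up to polynomial factors. It is attained by a Langevin scheme that restarts from a near-optimal $q$ in (1.3).**

When $K$ is a ball of radius $G/\sqrt M$, Theorem 3.4 shows that $q$ can be taken Gaussian. The complexity is then $e^{d\psi(G^2/d)}$ up to polynomial factors, where
$$\psi(P)=\frac12\log\frac{\rho P}{\rho-1+\rho\log\rho}\qquad\text{and $\rho>1$ solves}\qquad \rho+\log\rho=1+P. \tag{1.4}$$
As $P\to0$ we have $\psi(P)\sim P/8$, which is the exponent of [10]. As $P\to\infty$ we have $\psi(P)=\frac12\log(P/\log P)+o(1)$. Without restarts, the diffusion (1.1) may have to cross a barrier of height about $G^2/2$ in every dimension.

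Theorem 3.5 removes the set $K$. If we only know that most of the mass lies in a ball of radius $R$, the exact exponent is $d\psi(MR^2/d-1)$. As the ratio $MR^2/d$ varies, the best constant in a bound $e^{cMR^2}$ for this class is therefore $\max_P\psi(P)/(1+P)$, which is numerically $0.0687$. Under the moment condition of [9], the exact exponent is $d\psi((M\sigma^2/d-1)/\varepsilon)$.

The main step is Proposition 3.1. Any part of a target can be transported, without congestion, to a smaller function that is again a multiple of a member of $\mathcal P(K)$. So a density $q$ that overlaps every target also reaches every well of every target.

Several tools are borrowed. Restarts through an added atom go back to Brockwell and Kadane [11]; see also [12]. Our discretization of (1.1) is the proximal sampler of Lee, Shen and Tian [13]. Lemma 2.1 is a semi-discrete Minkowski problem in the spirit of [14, 15], together with the classical comparison argument for Monge–Ampère equations.

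The results have two limitations. For general $K$ we count queries only, and $q$ is not explicit. Also, the hard potentials may have curvature below $-M$. If $\nabla U$ is required to be $M$-Lipschitz, as in [1, 5, 9], our upper bounds still apply, but we do not determine the optimal constant for that smaller class.

## 2 Notations, Definitions and Assumptions

By rescaling we take $M=1$. We write $\gamma_y$ for the density of $\mathcal N(y,I)$, and $\gamma=\gamma_0$. The letters $\xi,\xi'$ denote independent standard Gaussian vectors, and $c,C$ denote positive absolute constants. For a nonnegative function $\mu$ we write $\mu(A)=\int_A\mu$.

Let $K$ be a nonempty compact convex subset of the ball $B_G=\{|y|\le G\}$, where $G\ge1$. Our assumptions are the following.

**(A1)** The function $f(x)=|x|^2/2-U(x)$ is convex, and $\int e^{-U}<\infty$.

**(A2)** We have $\nabla f(x)=x-\nabla U(x)\in K$ wherever $f$ is differentiable.

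The target is $p\propto e^f\gamma$, and $\mathcal P(K)$ is the set of these densities. For a probability density $q$ we put $\omega_q=\inf_{p\in\mathcal P(K)}\int p\wedge q$, so that $\omega(K)=\sup_q\omega_q$.

A query at $x$ returns $f(x)$ and the subgradient of $f$ of least norm. At points of differentiability this is equivalent to returning $U(x)$ and $\nabla U(x)$. The normalizing constant is unknown, and algorithms may be adaptive and randomized. For a class of potentials, $Q_\varepsilon$ is the least $N$ such that some algorithm always makes at most $N$ queries and has total variation error at most $\varepsilon$ on the whole class. We write $Q_\varepsilon(K)$ for the class (A1)–(A2), and we always take $0<\varepsilon\le1/2$.

Herbst's argument [17, Section 5.4] shows that $s^{-1}\log\mathbb Ee^{sg(\xi)}-sr^2/2$ is non-increasing in $s>0$ when $g$ is $r$-Lipschitz. Hence, for $0<s\le1$,
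$$\log\mathbb Ee^{g(\xi)}\le\mathbb Eg(\xi)+\frac{r^2}2,\qquad \mathbb Ee^{sg(\xi)}\ge\big(\mathbb Ee^{g(\xi)}\big)^se^{-s(1-s)r^2/2}. \tag{2.1}$$
With Jensen's inequality this gives, under (A1)–(A2),
$$f(0)\le\log\int e^f\gamma\le f(0)+G\sqrt d+G^2/2. \tag{2.2}$$

For convex $f$, (A2) is equivalent to $f(x)-f(x')\le\max_{y\in K}\langle y,x-x'\rangle$ for all $x,x'$. So the admissible $f$ are closed under maxima, convex combinations, addition of constants and pointwise limits. By (2.2) and the Arzelà–Ascoli theorem, $\mathcal P(K)$ is compact in $L^1$. In particular $\omega(K)>0$.

A *Gaussian family* of variance $v$ is a finite list $(\mu_i)$ of positive multiples of Gaussian densities with covariance $vI$ and distinct means. Its *cells* are the polyhedra $C_i=\{\mu_i=\max_j\mu_j\}$, and its *cell masses* are the numbers $\mu_i(C_i)$. The cells partition $\mathbb R^d$ up to a null set. Taking tangent planes of $f$ shows that every $p\in\mathcal P(K)$ is an increasing limit of maxima of Gaussian families with variance 1 and means in $K$.

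**Lemma 2.1** Let $(\mu_i)$ be a Gaussian family with cells $C_i$, and let $\nu_i>0$ be given.

(F1) There are $a_i>0$ such that the family $(a_i\mu_i)$ has cell masses $\nu_i$.

(F2) If $\nu_i\le\mu_i(C_i)$ for all $i$, then these $a_i$ are all at most 1.

(F3) Let $C_i'$ be the cells of a second Gaussian family, whose means are those of the first multiplied by a common positive number. For each $t\in[0,1]$, the sets $(1-t)C_i+tC_i'$ have pairwise null intersections.

**Proof of Lemma 2.1** (F1) The function
$$b\mapsto\int\max_i e^{b_i}\mu_i-\sum_i\nu_ib_i$$
tends to infinity as $|b|\to\infty$, because a maximum is at least an average. Ties occur on a null set, so the function is differentiable. Its $i$-th partial derivative is the $i$-th cell mass of $(e^{b_i}\mu_i)$ minus $\nu_i$. Take $a_i=e^{b_i}$ at a minimizer.

(F2) Let $C_i'$ be the cells of $(a_i\mu_i)$. Put $J=\{i:a_i>1\}$ and $E=\{\max_i a_i\mu_i>\max_i\mu_i\}$. Then $\bigcup_{i\in J}C_i\subset E\subset\bigcup_{i\in J}C_i'$, so
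$$\int_E\max_i a_i\mu_i\le\sum_{i\in J}\nu_i\le\int_E\max_i\mu_i .$$
By the definition of $E$, this forces $E$ to be null. Hence $\sum_{i\in J}\nu_i=0$ and $J$ is empty.

(F3) For $i\ne j$, let $w$ be the mean of $\mu_i$ minus the mean of $\mu_j$. There is $b$ such that $\langle w,x\rangle\ge b$ on $C_i$ and $\langle w,x\rangle\le b$ on $C_j$. The same holds for $C_i',C_j'$ with some $b'$. So the hyperplane $\langle w,x\rangle=(1-t)b+tb'$ separates the two interpolated sets. ∎

Let $\theta(dt)=dt/(\pi\sqrt{t(1-t)})$ be the arcsine law on $(0,1)$.

**Lemma 2.2** Let $\mu$ be a positive multiple of a Gaussian density with covariance $vI$. Let $D,D'$ be polyhedra, and let $A\subset D$ and $B\subset D'$ be Borel sets with $\mu(A),\mu(B)\ge\nu>0$. There is a coupling $(X,Z)$ of $\mu(\cdot\mid A)$ and $\mu(\cdot\mid B)$ such that, for every Lipschitz $u$,
$$\nu\,\mathbb E\big(u(X)-u(Z)\big)^2\le8v\int_0^1\int_{(1-t)D+tD'}|\nabla u|^2\mu\,dx\,\theta(dt).$$

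**Proof of Lemma 2.2** Let $Z=T(X)$, where $T$ is the Brenier map, and put $X_t=(1-t)X+tZ$. By McCann [16], $X_t$ has a density $\varphi_t$, and almost surely
$$\varphi_0(X)=\varphi_t(X_t)\det\big((1-t)I+t\nabla T(X)\big),$$
where $\nabla T(X)$ is symmetric and positive definite. Since $\log\det$ is concave,
$$\varphi_t(X_t)\le\varphi_0(X)^{1-t}\varphi_1(Z)^t\le\nu^{-1}\mu(X_t)\,e^{-t(1-t)|X-Z|^2/(2v)}.$$
Using $a\le e^{a-1}$, we obtain
$$\nu|X-Z|^2\le\frac{2v}{e\,t(1-t)}\,\frac{\mu(X_t)}{\varphi_t(X_t)}.$$
By the Cauchy–Schwarz inequality,
$$\big(u(X)-u(Z)\big)^2\le\pi\int_0^1\sqrt{t(1-t)}\,|X-Z|^2|\nabla u(X_t)|^2dt.$$
Combine the last two bounds and take expectations. The claim follows because $X_t\in(1-t)D+tD'$ and $2\pi^2/e<8$. ∎

The last lemma is the usual hidden-well argument, as in [7, 8, 9].

**Lemma 2.3** Let $f_0$ be a convex function and $f_J$ a random convex function. Put $A_J=\{f_J\ge f_0\}$, and suppose that $\mathbb P(x\in A_J)\le\lambda$ for every $x$. If an algorithm makes at most $N$ queries to $\max(f_0,f_J)$, then its output lies in $A_J$ with probability at most $(N+1)\lambda$.

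**Proof of Lemma 2.3** Fix the randomness of the algorithm, and run it on $f_0$ for at most $N$ queries. With probability at least $1-(N+1)\lambda$, the set $A_J$ contains neither a query point nor the output. Since $A_J$ is closed, $\max(f_0,f_J)$ then agrees with $f_0$ near every query point, and the two runs coincide. ∎

## 3 Main Result

We begin in continuous time. The following inequality says that the diffusion (1.1), killed at rate $1\wedge(q/p)$, dies at exponential rate at least $\omega_q/256$, however deep the wells of $U$ are.

**Proposition 3.1** For every probability density $q$, every $p\in\mathcal P(K)$ and every bounded Lipschitz function $u$,
$$\omega_q\int u^2p\le256\Big(\int|\nabla u|^2p+\int u^2(p\wedge q)\Big). \tag{3.1}$$

**Proof of Proposition 3.1** First let $0\le u\le1$, and put $S=\{u=1\}$. We show that
$$\omega_q\,p(S)\le16\int|\nabla u|^2p+2\int u^2(p\wedge q). \tag{3.2}$$
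Take a Gaussian family $(p_i)$ of variance 1, with means in $K$ and $p_i\le p$. Let $C_i$ be its cells, and put $\nu_i=p_i(S\cap C_i)$ and $\nu=\sum_i\nu_i\le1$. By monotone convergence it suffices to prove (3.2) with $\nu$ in place of $p(S)$. We may assume $\nu>0$. We discard the indices with $\nu_i=0$, which only enlarges the other cells.

By (F1) and (F2) there are $a_i\le1$ such that $(a_ip_i)$ has cell masses $\nu_i$. Let $C_i'$ be its cells, and put $p'=\max_i a_ip_i$. Then
$$p'\le p,\qquad p'/\nu\in\mathcal P(K),\qquad p_i(C_i')=\nu_i/a_i\ge\nu_i .$$
Apply Lemma 2.2 to $p_i$ with $A=S\cap C_i$ and $B=C_i'$. As $u=1$ on $A$ and $p_i\le p$,
$$\int_{C_i'}(1-u)^2p'\le8\int_0^1\int_{(1-t)C_i+tC_i'}|\nabla u|^2p\,dx\,\theta(dt).$$
Summing over $i$ and using (F3) gives $\int(1-u)^2p'\le8\int|\nabla u|^2p$. Since $p'/\nu$ belongs to the class,
$$\nu\,\omega_q\le\int p'\wedge(\nu q)\le\int p'\wedge q\le2\int(1-u)^2p'+2\int u^2(p\wedge q).$$
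This proves (3.2).

For general $u$ we use Maz'ya's truncation. We may assume $u\ge0$. For $k\in\mathbb Z$ put $u_k=1\wedge(2^{-k}u-1)_+$. Then, almost everywhere,
$$u^2\le16\sum_k4^k\mathbf 1_{\{u_k=1\}},\qquad\sum_k4^k|\nabla u_k|^2\le|\nabla u|^2,\qquad\sum_k4^ku_k^2\le\tfrac43u^2 .$$
Applying (3.2) to each $u_k$ and summing gives (3.1). ∎

Next we turn (3.1) into an algorithm. We allow inexact evaluations, because Theorem 3.5 needs them.

**Proposition 3.2** Let $f$ satisfy (A1)–(A2), and let $q$ be a known density with $\omega_q>0$. Suppose that we can evaluate a measurable function $\hat f$ with $|\hat f-f|\le1$. Then we can sample from $\hat p\propto e^{\hat f}\gamma$ with total variation error at most $\varepsilon$, using at most
$$C\,\omega_q^{-1}d^{3/2}G^4\log^2(dG/\varepsilon)$$
evaluations.

**Proof of Proposition 3.2** Since $e^{-2}\le\hat p/p\le e^2$, inequality (3.1) holds for $\hat p$ with a larger absolute constant.

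*The Langevin step.* Let $h=1/(dG^2)$, $X\sim\hat p$ and $W=X+\sqrt h\,\xi$. From a point $x$, the proximal sampler draws $w=x+\sqrt h\,\xi$, and then draws a new point from the law of $X$ given $W=w$.

This law is proportional to $\exp(\hat f(x)-|x-\bar w|^2/(2\tau^2))$, where $\bar w=w/(1+h)$ and $\tau^2=h/(1+h)$. We sample it by rejection. Propose from the density proportional to $\exp(G|x-\bar w|-|x-\bar w|^2/(2\tau^2))$, and accept with probability $\exp(\hat f(x)-\hat f(\bar w)-G|x-\bar w|-2)$. By Jensen's inequality and (2.1), each trial succeeds with probability at least
$$e^{-4}\,\mathbb Ee^{-G\tau|\xi|}\big/\mathbb Ee^{G\tau|\xi|}\ge e^{-7}.$$

The step is reversible for $\hat p$. For bounded measurable $u$, its Dirichlet form is $\mathcal E(u)=\mathbb E(u(X)-g(W))^2$, where $g(W)=\mathbb E[u(X)\mid W]$. Put $\bar u(x)=\mathbb Eg(x+\sqrt h\,\xi)$. Then
$$\nabla\bar u(x)=h^{-1/2}\,\mathbb E\big[\xi\,\big(g(x+\sqrt h\,\xi)-u(x)\big)\big],$$
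and the Cauchy–Schwarz inequality gives
$$\int(u-\bar u)^2\hat p\le\mathcal E(u),\qquad\int|\nabla\bar u|^2\hat p\le h^{-1}\mathcal E(u).$$
Applying (3.1) to $\bar u$, we get
$$h\,\omega_q\int u^2\hat p\le C\Big(\mathcal E(u)+\int u^2(\hat p\wedge q)\Big). \tag{3.3}$$

*The restart step.* For an integer $j$, put $\mu_j=e^{\hat f-\hat f(0)+j}\gamma=z_j\hat p$. We can evaluate $\mu_j$, although its mass $z_j$ is unknown. Add one point $\star$ to the state space. The restart step is as follows.

- From $x\in\mathbb R^d$, move to $\star$ with probability $1\wedge(q(x)/\mu_j(x))$.
- From $\star$, draw $x\sim q$ and move to $x$ with probability $1\wedge(\mu_j(x)/q(x))$.

Our chain stays put with probability $1/2$. Otherwise it makes a Langevin step or a restart step with equal probability, where the Langevin step leaves $\star$ fixed. The chain is reversible for the measure $\delta_\star+\mu_j$.

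Suppose that $z_j\le e$ and $u(\star)=0$. The Dirichlet form of the chain with respect to this measure is
$$\frac14\Big(z_j\mathcal E(u)+\int u^2(\mu_j\wedge q)\Big)\ge\frac{z_j}{4e}\Big(\mathcal E(u)+\int u^2(\hat p\wedge q)\Big)\ge c\,h\,\omega_q\int u^2\mu_j,$$
by (3.3). So the spectral gap is at least $ch\omega_q$. The point $\star$ has stationary probability at least $1/(1+e)$. Therefore a run of $C(h\omega_q)^{-1}\log(1/\zeta)$ steps from $\star$ ends within total variation distance $\zeta$ of stationarity.

*The choice of $j$.* Put
$$b=\lceil2+G\sqrt d+G^2/2\rceil,\qquad k=\lceil\log_2(3/\varepsilon)\rceil,\qquad\zeta=\frac{\varepsilon}{3k(b+3)}.$$
For $j=-b,\dots,2$ in turn, make $k$ independent runs. Output the first endpoint different from $\star$, or $0$ if there is none.

By (2.2), $z_{-b}\le1\le z_2$. Let $j^*$ be the first index with $z_{j^*}\ge1$. Then $z_j\le e$ for all $j\le j^*$, so replacing the endpoints of these runs by exact stationary samples costs at most $\varepsilon/3$. An exact sample different from $\star$ has law $\hat p$. The probability that all $k$ exact samples at level $j^*$ equal $\star$ is at most $2^{-k}\le\varepsilon/3$.

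Finally, stop if the number of evaluations exceeds a large constant times the total number of planned steps. Each rejection trial succeeds with conditional probability at least $e^{-7}$, so by Chernoff's bound this has probability at most $\varepsilon/3$. Since $b\le C\sqrt d\,G^2$, the stated count follows. ∎

**Theorem 3.3** Let $d\ge1$, let $K\subset B_G$ be any nonempty compact convex set, and put $\omega=\omega(K)$. Then
$$\frac1{450\,\omega\log(e/\omega)}-1\ \le\ Q_\varepsilon(K)\ \le\ \frac{C\,d^{3/2}G^4\log^2(dG/\varepsilon)}{\omega}.$$
The lower bound also holds for the subclass of $C^1$ potentials with $G^2$-Lipschitz gradient.

**Proof of Theorem 3.3** The upper bound is Proposition 3.2, with $\hat f=f$ and any $q$ such that $\omega_q\ge\omega/2$.

For the lower bound, put $\lambda=150\,\omega$ and $\ell=\log(e/\omega)\ge1$. We may assume $\lambda\ell<1$, since otherwise there is nothing to prove. We construct a random target, and a background of small mass that hides it.

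*A least favorable prior.* Let $p_1,\dots,p_n$ be an $\omega$-net of $\mathcal P(K)$ in $L^1$, and write $p_j=e^{f_j}\gamma$. No density $q$ satisfies $\int p_j\wedge q>2\omega$ for all $j$, since this would give $\omega_q>\omega$. The set
$$\Big\{a\in\mathbb R^n:\ \text{for some density }q,\ a_j\le\int p_j\wedge q\text{ for all }j\Big\}$$
is convex, so it can be separated from $(2\omega,\infty)^n$. This gives a random index $J$ such that
$$\mathbb E\int p_J\wedge q\le2\omega\quad\text{for every probability density }q. \tag{3.4}$$

Let $q_0(x)$ be the smallest $t$ with $\mathbb P(p_J(x)>t)\le\lambda$, and put $z=\int q_0$. Then $\mathbb P(p_J(x)\ge q_0(x))\ge\lambda$. Applying (3.4) to $q_0/z$ gives $\lambda(z\wedge1)\le2\omega$, and hence $z\le1/75$.

*The background.* The function $q_0$ need not have the form required by (A1)–(A2). We replace this quantile by a conditional value-at-risk [18]:
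$$f_0(x)=1+\max\big\{\mathbb E[\chi(J)f_J(x)]:\ 0\le\chi\le(\lambda\ell)^{-1},\ \mathbb E\chi(J)=1\big\}.$$
Up to a constant, $f_0$ is a maximum of convex combinations of the $f_j$, so it satisfies (A1)–(A2). Moreover,
$$\mathbb P\big(f_J(x)\ge f_0(x)\big)\le\lambda\ell\quad\text{for every }x. \tag{3.5}$$
Otherwise we could support $\chi$ on this event and obtain $f_0(x)\ge1+f_0(x)$.

To bound the mass of the background, put $\bar p=\mathbb Ep_J$. At a given point let $a=\mathbb P(p_J>q_0)\le\lambda$. Conditional Jensen's inequality and the monotonicity of $a\mapsto a\log(1+b/a)$ give
$$\mathbb E\Big(\log\frac{p_J}{q_0}\Big)_+\le a\log\Big(1+\frac{\bar p}{aq_0}\Big)\le\lambda\log\Big(1+\frac{\bar p}{\lambda q_0}\Big),$$
where the middle term is read as $0$ if $a=0$. Since $\chi\le(\lambda\ell)^{-1}$, it follows that
$$e^{f_0}\gamma\le e\,q_0^{1-1/\ell}\,(q_0+\bar p/\lambda)^{1/\ell}.$$
By Hölder's inequality,
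$$\int e^{f_0}\gamma\le e\,z^{1-1/\ell}\Big(z+\frac1\lambda\Big)^{1/\ell}\le\frac e{75}\Big(1+\frac1{2\omega}\Big)^{1/\ell}\le\frac{e^2}{75}<\frac1{10}.$$

*Conclusion.* The function $F_j=\max(f_0,f_j)$ is admissible, and $\int e^{F_j}\gamma\ge1$. So its target gives probability at least $9/10$ to $A_j=\{f_j\ge f_0\}$. By Lemma 2.3 and (3.5), an algorithm with $N$ queries and error at most $1/2$ must satisfy $(N+1)\lambda\ell\ge1/3$. This is the stated bound.

For the last assertion, replace $F_j$ by its Moreau envelope $\min_w\{F_j(w)+G^2|x-w|^2/2\}$. The envelope is admissible, its potential has a $G^2$-Lipschitz gradient, and it lies between $F_j-1/2$ and $F_j$. Its target therefore gives $A_j$ probability at least $1-\sqrt e/10>5/6$. Near $x$ it agrees with the envelope of $f_0$, unless the minimizer $w$ for $f_0$ lies in $A_j$. So the proof of Lemma 2.3 applies again and gives $(N+1)\lambda\ell\ge1/3$. ∎

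**Remark** The exponent is the same for the 2-Wasserstein distance used in [1]. The targets have fourth moment $m_4$ polynomial in $d$ and $G$. Run the algorithm with error $\zeta$, and replace any output of norm larger than $\zeta^{-1/4}$ by $0$. A maximal coupling then gives $W_2^2\le4(1+m_4)\sqrt\zeta$. Conversely, one Langevin step turns a $W_2$ error $\eta$ into a total variation error at most $\eta/(2\sqrt h)$. So the lower bound holds, up to an additive constant, for $W_2$ accuracy $1/(2G\sqrt d)$.

We now evaluate the complexity for balls.

**Theorem 3.4** For all $d\ge1$ and $G\ge1$, with $P=G^2/d$ and $\psi,\rho$ as in (1.4),
$$\frac{c}{\sqrt{1+P}}\,e^{d\psi(P)}-1\ \le\ Q_\varepsilon(B_G)\ \le\ C(d+G^2)^9\log^2(dG/\varepsilon)\,e^{d\psi(P)}.$$
The upper bound is attained by restarting from $q=\mathcal N(0,\rho I)$.

**Proof of Theorem 3.4** Write $\psi=\psi(P)$ and $n=\lceil d+G^2\rceil$. From (1.4) and $\log\rho\le\rho-1\le\rho\log\rho$ we obtain
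$$e^{-2\psi}=1-\frac{(\rho-1)^2}{\rho P}\ge\max\Big\{\frac1\rho,\ \frac{2(\rho-1)}{\rho P}\Big\},\qquad P\le2(\rho-1),\qquad\rho\le1+P\le n. \tag{3.6}$$
By Proposition 3.2, the upper bound follows from $\omega_q\ge c\,n^{-5}e^{-d\psi}$. We prove this in the first three steps.

*Step 1: a single Gaussian.* For $|y|\le G$, let $\varphi$ be the density of $\mathcal N\big(\frac{\rho-1}Py,\ \rho e^{-2\psi}I\big)$. When $|y|=G$, this law has second moment $\rho d$, and direct computation gives
$$\mathrm{KL}(\varphi\,\|\,q)=d\psi,\qquad\mathrm{KL}(\varphi\,\|\,\gamma_y)=d\psi+\tfrac d2(1+P-\rho-\log\rho)=d\psi .$$
Both divergences decrease when $|y|$ decreases. Jensen's inequality under $\varphi$ therefore gives
$$\int\gamma_y^s\,q^{1-s}\ge e^{-d\psi}\qquad(0<s\le1). \tag{3.7}$$

*Step 2: a maximum of Gaussians.* Let $(p_i)$ be a Gaussian family of variance 1 with means $y_i\in B_G$, and suppose that $z=\int\max_ip_i\le1$. We claim that
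$$\int\big(\max_ip_i\big)^sq^{1-s}\ge\frac z{2n}\,e^{-d\psi}\qquad(0<s\le1). \tag{3.8}$$
Group the indices by the integer part of $|y_i|^2$. There are at most $n$ groups, so the maximum over some group has mass at least $z/n$. Write this maximum as $e^g\gamma$. Then $g$ is convex, and $r^2-1\le|\nabla g|^2\le r^2$ almost everywhere for some $r\le G$.

The function $\gamma^sq^{1-s}$ is a constant $\kappa$ times the density of $\mathcal N(0,vI)$, where $1/v=s+(1-s)/\rho$. Note that $1\le v\le\min(\rho,1/s)$. Convexity gives
$$g(\xi+\sqrt{v-1}\,\xi')\ge g(\xi)+\sqrt{v-1}\,\langle\nabla g(\xi),\xi'\rangle.$$
Integrating in $\xi'$ and then using (2.1), we find
$$\int(e^g\gamma)^sq^{1-s}\ge\kappa\,e^{s^2(v-1)(r^2-1)/2}\,\mathbb Ee^{sg(\xi)}\ge e^{-1/8}\Big(\frac zn\Big)^s\kappa\,e^{(s^2v-s)r^2/2}.$$
The quantity $\kappa e^{(s^2v-s)r^2/2}$ equals $\int\gamma_y^sq^{1-s}$ for $|y|=r$. So (3.8) follows from (3.7).

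*Step 3: from geometric means to the overlap.* By approximation it suffices to bound $\int p\wedge q$ for a probability density $p=\max_ip_i$ as in Step 2, with cell masses $\nu_i>0$.

Put $\Lambda_i=\log(p_i/q)$. This is a concave quadratic with Hessian $-(1-1/\rho)I$. Since $p_i\le\gamma_{y_i}$, (3.6) gives
$$\Lambda_i\le\frac d2\log\rho+\frac{G^2}{2(\rho-1)}\le n,\qquad\text{and hence}\qquad|\nabla\Lambda_i|^2\le2n\ \text{ on }\{\Lambda_i\ge0\}.$$
For $k=1,\dots,n$, consider the Gaussian family
$$\mu_{i,k}=p_i^{k/n}q^{1-k/n}=q\,e^{k\Lambda_i/n}.$$
Its variance is at most $\rho$, and its means are a common positive multiple of the $y_i$. By (F1), choose $a_{i,k}$ such that $(a_{i,k}\mu_{i,k})_i$ has cell masses $\nu_i$, and call its cells $C_{i,k}$.

Put $\delta=e^{-d\psi}/(12n^2)$ and $I_k=\{i:a_{i,k}>1/(3\delta)\}$. Applying (3.8) to the subfamily $I_k$, we get
$$1=\int\max_ia_{i,k}\mu_{i,k}\ge\frac1{3\delta}\cdot\frac{e^{-d\psi}}{2n}\sum_{i\in I_k}\nu_i=2n\sum_{i\in I_k}\nu_i .$$
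So the indices belonging to no $I_k$ have total weight at least $1/2$.

Fix such an index $i$. Then $\mu_{i,k}(C_{i,k})\ge3\delta\nu_i$ for every $k$. Split $C_{i,k}$ into a low part $\{\Lambda_i\le0\}$, a middle part $\{0<\Lambda_i<1\}$ and a high part $\{\Lambda_i\ge1\}$. For each $k$ select a part of $\mu_{i,k}$-mass at least $\delta\nu_i$. There are two cases.

Case 1: some selected part is middle, or the first is high, or the last is low. On that part $\mu_{i,k}\le e\,(p\wedge q)$. Hence $\int_{C_{i,k}}p\wedge q\ge\delta\nu_i/e$ for some $k$.

Case 2: otherwise, for some $k$ the selected part $A\subset C_{i,k}$ is low and the selected part $B\subset C_{i,k+1}$ is high. Since $\mu_{i,k+1}\le e\mu_{i,k}$, both sets have $\mu_{i,k}$-mass at least $\delta\nu_i/e$. Apply Lemma 2.2 to $\mu_{i,k}$ and $u=1\wedge(\Lambda_i)_+$, which is $0$ on $A$ and $1$ on $B$. As $|\nabla u|^2\mu_{i,k}\le2en\,(p\wedge q)$ almost everywhere,
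$$\frac{\delta\nu_i}e\le16e\rho n\int_0^1\int_{(1-t)C_{i,k}+tC_{i,k+1}}(p\wedge q)\,dx\,\theta(dt).$$

Sum over these indices $i$, using (F3) for each $k$. We obtain
$$\frac\delta{2e}\le(n+16e\rho n^2)\int p\wedge q .$$
Thus $\omega_q\ge cn^{-5}e^{-d\psi}$, as required.

*Step 4: the lower bound.* We use the cone from Shannon's sphere-packing bound [19]. For $0<\ell<d(\rho-1)/2$, define $\beta\in(0,G)$ and two admissible functions by
$$\beta^2=\frac{\rho-1}\rho\big(d(\rho-1)-2\ell\big),\qquad f_0(x)=\beta|x|-\frac{G^2}2+1,\qquad f_y(x)=\langle y,x\rangle-\frac{G^2}2,$$
where $y$ is uniform on the sphere of radius $G$. Note that $e^{f_y}\gamma=\gamma_y$. The inequality $\beta|x|\le\frac{\rho-1}{2\rho}|x|^2+\frac{\rho\beta^2}{2(\rho-1)}$ and (1.4) give
$$e^{f_0}\gamma\le e^{1-\ell}q. \tag{3.9}$$
A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\sin^{d-1}\vartheta$. By (3.6), $1-\beta^2/G^2\le e^{-2\psi}(1+\ell/d)$. Hence, for every $x$,
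$$\mathbb P\big(f_y(x)\ge f_0(x)\big)\le(1-\beta^2/G^2)^{(d-1)/2}\le e^{\ell/2}\sqrt\rho\;e^{-d\psi}. \tag{3.10}$$

If $d(\rho-1)>8$, take $\ell=4$. By (3.9), the target of $\max(f_0,f_y)$ gives probability at least $9/10$ to $\{f_y\ge f_0\}$. The lower bound then follows from Lemma 2.3 and (3.10). If $d(\rho-1)\le8$, then $d\psi\le4$ by (3.6), and the bound is trivial for small $c$. ∎

Finally we drop (A2), and restore the parameter $M$ in the statement.

**Theorem 3.5** Fix $\alpha>1$ and $0<\varepsilon\le1/2$. Among the potentials for which $M|x|^2/2-U$ is convex and $e^{-U}$ is integrable, let $\mathcal U_1$ consist of those with $p(M|x|^2>\alpha d)\le\varepsilon/2$. Let $\mathcal U_2$ consist of those with $M\int|x|^2p\le\alpha d$. Then
$$\lim_{d\to\infty}\frac{\log Q_\varepsilon(\mathcal U_1)}d=\psi(\alpha-1),\qquad\lim_{d\to\infty}\frac{\log Q_\varepsilon(\mathcal U_2)}d=\psi\Big(\frac{\alpha-1}\varepsilon\Big).$$

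**Proof of Theorem 3.5** Take $M=1$. Let $P_*$ be $\alpha-1$ for the first class and $(\alpha-1)/\varepsilon$ for the second. Since $\psi$ is continuous, it suffices to prove the upper bound with any $P>P_*$ and the lower bound with any $0<P<P_*$. In both cases put $G^2=Pd$.

*Upper bound.* For the analysis, normalize $f$ so that $p=e^f\gamma$. Let $X\sim p$ and $Y=\nabla f(X)$.

For $0<a<1$, the map $S(x)=x+a(x+\nabla f(x))$ is defined almost everywhere. By monotonicity of $\nabla f$, it expands distances by a factor of at least $1+a$. Hence $\int p(S(x))\,dx\le(1+a)^{-d}$. By (A1),
$$U(S(X))\le U(X)+a(|X|^2-|Y|^2)+a^2(|X|^2+|Y|^2).$$
Therefore
$$\mathbb E\exp\big(a(1-a)|Y|^2-a(1+a)|X|^2\big)\le(1+a)^{-d}. \tag{3.11}$$

For $\mathcal U_1$, Markov's inequality in (3.11) with a small fixed $a$ gives $\mathbb P(|X|^2\le\alpha d,\ |Y|>G)\to0$. For $\mathcal U_2$, Jensen's inequality in (3.11) and the limit $a\to0$ give $\mathbb E|Y|^2\le(\alpha-1)d$. In both cases there is $\varepsilon'<\varepsilon$ such that, for large $d$ and uniformly over the class, the set
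$$E=\{x:\ |x|\le d,\ |\nabla f(x)|\le G\}$$
has probability at least $1-\varepsilon'$.

Define
$$g(x)=\min_{|w|\le d}\{f(w)+G|x-w|\}.$$
This function is convex and $G$-Lipschitz. It satisfies $g\le f$ on $B_d$ and $g=f$ on $E$. Also $g(x)\le f(0)+G|x|\le G|x|$, so $e^g\gamma$ has mass $o(1)$ outside $B_d$. Thus the density proportional to $e^g\gamma$ belongs to $\mathcal P(B_G)$, and it is within $\varepsilon'+o(1)$ of $p$ in total variation.

It remains to evaluate $g$. Each tangent plane of $f$ gives a multiple of some $\gamma_y$ lying below $p$, and this multiple has mass at most 1. So $p\le\gamma(0)$, that is, $f(w)\le|w|^2/2$. Some $w_0\in B_d$ has $f(w_0)\ge-1$, because $p(B_d)\ge1/2$. Since $f(w)\ge2f(w_0)-f(2w_0-w)$, the oscillation of $f$ on $B_d$ is $O(d^2)$.

After $t$ queries, the center of gravity method minimizes a convex function on a convex body to within $(1-1/e)^{t/d}$ times its oscillation [20, Theorem 2.1]. So $O(d\log d)$ queries give $g(x)$ to within $1/d$. This error changes the target by $o(1)$ in total variation. Proposition 3.2, with accuracy $(\varepsilon-\varepsilon')/2$ and the bound on $\omega_q$ from Theorem 3.4, now gives $Q_\varepsilon\le e^{d\psi(P)+o(d)}$.

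*Lower bound.* Use $f_0$ and $f_y$ from Step 4 above, with $\ell=\sqrt d$. By (3.9), the mass and the second moment of $e^{f_0}\gamma$ tend to zero. The right side of (3.10) is $e^{-d\psi(P)+o(d)}$.

For $\mathcal U_1$, the target of $\max(f_0,f_y)$ is within $o(1)$ of $\gamma_y$. Since $1+P<\alpha$, it belongs to the class for large $d$. It gives probability $1-o(1)$ to $\{f_y\ge f_0\}$, so Lemma 2.3 gives the bound.

For $\mathcal U_2$, choose $\eta\in(\varepsilon,1)$ with $1+\eta P<\alpha$. Put $b=(1-\eta)/\eta$, and use the background $\tilde f_0=\max(f_0,\log b)$. The unnormalized target is $\max(e^{f_0}\gamma,\ b\gamma,\ \gamma_y)$. Its mass is $1/\eta+o(1)$, because $\int\gamma\wedge\gamma_y\to0$. After normalization its second moment is at most $(1+\eta P+o(1))d$, so it belongs to the class for large $d$. It gives probability $\eta+o(1)$ to $\{f_y\ge\tilde f_0\}$. Lemma 2.3 and (3.10) yield
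$$(Q_\varepsilon+1)\,e^{-d\psi(P)+o(d)}\ge\eta-\varepsilon-o(1),$$
which completes the proof. ∎

**Remark** The upper bound covers the potentials of [1, 5], which satisfy (1.2) and $\nabla U(0)=0$. Put $R_1^2=\max(R^2,d/m)$ and fix $\eta>0$. Along each ray from the origin, the logarithmic derivative of $r^{d-1}e^{-U}$ is at most $d/r-mr\le-\eta mR_1$ for $r\ge(1+\eta)R_1$. Hence $p(|x|>(1+2\eta)R_1)\le e^{-\eta^2d}$. For fixed $\alpha=MR_1^2/d>1$, these potentials can therefore be sampled with $e^{d\psi(\alpha-1)+o(d)}$ queries. When $mR^2\ge d$, this is $e^{(c+o(1))MR^2}$ with $c=\psi(\alpha-1)/\alpha$, and this constant tends to zero as $\alpha$ grows.

## References

[1] Huang J H. Sampling with Langevin dynamics in non-convex setting[J]. J. of Math. (PRC), 2022, 42(2): 121–128.

[2] Dalalyan A S. Theoretical guarantees for approximate sampling from smooth and log-concave densities[J]. J. R. Stat. Soc. Ser. B, 2017, 79: 651–676.

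[3] Durmus A, Moulines E. High-dimensional Bayesian inference via the unadjusted Langevin algorithm[J]. Bernoulli, 2019, 25: 2854–2882.

[4] Eberle A. Reflection couplings and contraction rates for diffusions[J]. Probab. Theory Related Fields, 2016, 166: 851–886.

[5] Cheng X, Chatterji N S, Abbasi-Yadkori Y, Bartlett P L, Jordan M I. Sharp convergence rates for Langevin dynamics in the nonconvex setting. arXiv:1805.01648.

[6] Lu Y. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

[7] Ge R, Lee H, Risteski A. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo[C]. Advances in Neural Information Processing Systems, 2018.

[8] Chak M. On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776.

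[9] He Y, Zhang C. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

[10] Vence-Nogueira R. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

[11] Brockwell A E, Kadane J B. Identification of regeneration times in MCMC simulation, with application to adaptive schemes[J]. J. Comput. Graph. Statist., 2005, 14: 436–458.

[12] Wang A Q, Pollock M, Roberts G O, Steinsaltz D. Regeneration-enriched Markov processes with application to Monte Carlo[J]. Ann. Appl. Probab., 2021, 31: 703–735.

[13] Lee Y T, Shen R, Tian K. Structured logconcave sampling with a restricted Gaussian oracle[C]. Conference on Learning Theory, 2021.

[14] Aurenhammer F, Hoffmann F, Aronov B. Minkowski-type theorems and least-squares clustering[J]. Algorithmica, 1998, 20: 61–76.

[15] Cordero-Erausquin D, Klartag B. Moment measures[J]. J. Funct. Anal., 2015, 268: 3834–3866.

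[16] McCann R J. A convexity principle for interacting gases[J]. Adv. Math., 1997, 128: 153–179.

[17] Bakry D, Gentil I, Ledoux M. Analysis and geometry of Markov diffusion operators[M]. Cham: Springer, 2014.

[18] Rockafellar R T, Uryasev S. Optimization of conditional value-at-risk[J]. J. Risk, 2000, 2(3): 21–41.

[19] Shannon C E. Probability of error for optimal codes in a Gaussian channel[J]. Bell Syst. Tech. J., 1959, 38: 611–656.

[20] Bubeck S. Convex optimization: algorithms and complexity[J]. Found. Trends Mach. Learn., 2015, 8: 231–357.
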